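# The Price of Disjoint Box Rules in Partially Interpretable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A partially interpretable decision list explains part of a population and defers the rest to a black box. Frost, Lipton, Mansour and Moshkovitz approximate its length, coverage and mistakes within constant factors, by first making its rules disjoint. That step replaces simple rules with complicated ones. We determine what it costs when rules must remain axis-parallel boxes in $\mathbb R^d$ and the benchmark list explains one label.

Fix $d\ge2$ and $\tau>0$, let $k\to\infty$, and put $\kappa=(\tau/(1+\tau))^{d-1}$. On every training set, a one-label list of $k$ boxes yields a partial tree with at most $k^{1+\tau}$ leaves that keeps a $(1-o(1))\kappa$ fraction of the coverage. Its mistake rate grows by a factor of at most $(1+o(1))/\kappa$. We prove that both factors are optimal up to a constant independent of $d$ and $\tau$. The factor $\Theta(1/\kappa)$ is also the worst-case loss in mistakes of the greedy algorithm run over boxes, when it must keep half of the coverage and uses rules of coverage about $k^{-1-\tau}$ or more. In the plane, keeping half of the coverage without mistakes takes $\Theta(k^{3/2})$ leaves in the worst case. All lower bounds are unconditional.

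**Keywords:** Interpretability, Decision List, Decision Tree, Lower Bounds

## 1. Introduction

A lender who rejects an application may want to give a reason that is easy to read and that determines the decision. A conjunction of thresholds, such as "income below 30K and utilization above 20%", is such a reason. Geometrically, it is a box. A short list of boxes can explain many rejections and leave the other applications to an opaque model.

Frost et al. (2024) analyze a greedy algorithm for learning such lists. If some list has $k$ rules, coverage $c$ and mistake rate $b$, their algorithm finds one with at most $4k$ rules, coverage at least $c/2$ and mistake rate at most $4b$. The proof replaces the benchmark rules $r_1,r_2,\dots$ by the disjoint rules $r_1,\ \neg r_1\wedge r_2,\dots$, and the algorithm must search this larger family. When the original rules are boxes, one new rule may be a box with $k-1$ holes.

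This suggests two improvements.

1. **Return a tree.** Their guarantee allows a partial decision tree as the benchmark. Can the output also be a small partial tree, so that every explanation is a single box?
2. **Search only over boxes.** Their experiments use conjunctions of thresholds. Does the guarantee survive if the algorithm searches over all such conjunctions and nothing more?

Giving up some coverage seems to help. A list of $k/2$ horizontal and $k/2$ vertical strips can need order $k^2$ leaves to reproduce, but $O(k)$ leaves keep half of its coverage. We show that this example is misleading. Neither improvement is possible with constant losses, and we determine the losses that are necessary.

### 1.1. Our results

Call a list *one-sided* if all its rules predict the same label. This is the case of explaining only unfavorable decisions, which Frost et al. single out.

**Theorem 1 (main theorem, informal)** *Fix $d\ge 2$ and $\tau>0$, and let $k$ be large. Against one-sided lists of $k$ boxes, partial trees with $k^{1+\tau}$ leaves lose a worst-case factor*
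$$\Theta\big((1+1/\tau)^{d-1}\big)$$
*in coverage, and the same worst-case factor in mistakes. The greedy algorithm over boxes keeps half of the coverage with $O(k^{1+\tau})$ rules, and loses this factor in mistakes. The constants in $\Theta(\cdot)$ are absolute.*

For example, a tree of quadratic size keeps a $\Theta(2^{-d})$ fraction of the coverage in the worst case. The coverage bound holds even if the list is perfect and the tree may be wrong on a quarter of its predictions.

Theorem 4 gives the exact order of the loss for trees with $k\log^Ak$ leaves, $A>d$. It also gives the exact order of the size needed for each coverage fraction in the plane. Theorem 5 shows that one-sidedness is essential: with two labels, nearly $k^d$ leaves can be needed to cover any constant fraction with mistake rate below $1/(42d)$.

Our lower bounds concern trees, disjoint boxes and the greedy algorithm. They do not restrict other algorithms that output overlapping rules.

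### 1.2. Related work

Table 1 compares our result with the closest earlier ones.

**Table 1:** Making $k$ overlapping boxes disjoint.

| Work | Output | Fraction kept |
|---|---|---|
| Frost et al. (2024) | $k$ boxes with holes | all |
| Multilevel decomposition (Bentley and Maurer, 1980) | tree, $O(k^{1+\tau})$ leaves | at least $\lceil (d-1)/\tau\rceil^{-(d-1)}$ |
| Tomon (2023), $d\ge3$ | disjoint subfamily, no cutting | can be $O((\log\log k/\log k)^{d-1})$ of the boxes |
| This paper | tree, $k^{1+\tau}$ leaves | $\Theta((\tau/(1+\tau))^{d-1})$ |

The second row is what the classical decomposition of intervals gives when applied to $d-1$ coordinates. At $\tau=1$ it keeps a $(d-1)^{-(d-1)}$ fraction, whereas the truth is $\Theta(2^{-d})$. Our trees cut at weighted medians, an idea used for Klee's measure problem by Chan (2013), following the partition of Overmars and Yap (1991). We add a random division of the depth among the coordinates.

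Our hard instances overlay grids of different aspect ratios. This device appears in range searching (Chazelle, 1990). Tomon (2023) uses a sparse random sample of such grids to bound disjoint subfamilies, and his is the closest lower bound we know. We must also handle trees that cut the boxes into polynomially many pieces and make mistakes, and we must choose aspect ratios that give the right dependence on $d$. Placing noise where many boxes overlap follows classical counterexamples in the differentiation of integrals (Saks, 1935).

Among partially interpretable models, Schwartz et al. (2026) study partial trees and find no empirical difference from partial lists. Our results quantify the worst-case difference. Heile et al. (2026) study sequences of deferring trees. The hard list in Theorem 3(iii) is such a sequence, with a number of stages independent of $k$, so it also separates their model from a single tree.

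## 2. Problem formulation

A training set is a finite multiset in $\mathbb R^d\times\{0,1\}$. The *mass* of a set of examples is its fraction of the training set. A *box* is a product of $d$ intervals, and a *rule* is a box with a label.

**Definition 2** *A partial list returns the label of its first rule that contains the input, and returns $\perp$ if there is none. A partial tree is a binary tree whose nodes compare one feature with a threshold and whose leaves return $0$, $1$ or $\perp$. A leaf is labeled if it does not return $\perp$.*

The output $\perp$ defers to the black box. We use three measures.

1. **Size** is the number of rules, or the number of leaves including those that defer.
2. **Coverage** is the mass of the examples that receive a label.
3. **Mistakes** is the mass of the wrongly labeled examples divided by the coverage.

We write Greedy for the algorithm of Frost et al. run over all boxes, with no cap on the number of thresholds in a rule. It takes a threshold $\ell$ and a target coverage. Among the rules whose still-uncovered examples have mass at least $\ell$, it appends one with the lowest error rate on those examples. It stops on reaching the target.

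For vectors, $|z|=\sum_i z_i$, and $z$ *dominates* $a$ if $z\ge a$ in every coordinate. The set $\mathbb N$ includes $0$, and logarithms are to base 2. We put
$$\kappa=\kappa_d(\tau)=\Big(\frac{\tau}{1+\tau}\Big)^{d-1}.$$

## 3. Algorithm

This section describes the conversion that our lower bounds show to be optimal.

Take a one-sided list with label 1. By moving endpoints, we may assume that its boxes are open and bounded, and that in each coordinate the endpoints differ from each other and from the coordinates of all examples. Write $B^i$ for the $i$th side of a box $B$.

A finite weighted set of reals defines a *median hierarchy*. Level 0 is $\{\mathbb R\}$. To form the next level, split every interval that contains weighted points into two open intervals, at a point that is their weighted median. Keep the other intervals. Level $j$ has at most $2^j$ intervals, and each contains at most a $2^{-j}$ fraction of the weight.

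**Algorithm 1** Converting a one-sided list into a partial tree

```
Input: k boxes and a depth N
1: Draw z uniformly from the nonnegative integer vectors
   with z_1 + ... + z_d = N
2: Start with one region, R^d, where every box is live with weight 1
3: for i = 1, ..., d, and for each current region do
4:     Give both endpoints of B^i the weight of B, for each live box B
5:     Cut the region along coordinate i into the level-z_i intervals
       of the median hierarchy of these endpoints
6:     for each piece, with interval I do
7:         Keep a live box B live only if I is contained in B^i
8:         Multiply its weight by 2^a, where a is the first level
           at which the interval containing I lies in B^i
9: Label a final region 1 if it has a live box, and ⊥ otherwise
```

The tree has at most $2^N$ leaves, and every labeled leaf lies in a box of the list. There are at most $(N+1)^{d-1}$ choices of $z$. For fixed $d$ and $N=O(\log k)$, we can therefore try them all in polynomial time.

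## 4. Provable guarantees and their limits

**Theorem 3 (main theorem)** *There is an absolute constant $K$ such that the following holds. Fix $d\ge2$ and $\tau>0$, and let $k$ be sufficiently large.*

*There is a number $\kappa_k=(1-o(1))\kappa$ such that, on every training set that has a one-sided list of $k$ boxes with coverage $c>0$ and $b$ mistakes:*

*(i) Some partial tree with at most $k^{1+\tau}$ leaves has coverage at least $\kappa_kc$ and at most $b/\kappa_k$ mistakes.*

*(ii) For $0<\alpha<\beta<1$, Greedy with $\ell=\alpha\kappa_kc/k^{1+\tau}$ reaches the target $(1-\beta)c$ with at most $\lceil k^{1+\tau}/(\alpha\kappa_k)\rceil$ rules and at most $b/((\beta-\alpha)\kappa_k)$ mistakes.*

*Conversely, suppose $K\kappa<1$. There are $b_0,c_0>0$, depending only on $d$ and $\tau$, such that each statement below holds for some training set and some one-sided list of at most $k$ boxes.*

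*(iii) The list has coverage $c\ge1/5$ and no mistakes. Every partial tree with at most $k^{1+\tau}$ leaves and at most $1/4$ mistakes has coverage at most $K\kappa c$.*

*(iv) The list has coverage $c_0$ and $b_0$ mistakes. Every set of at most $k^{1+\tau}$ pairwise disjoint rules with coverage at least $1/\log k$ has at least $b_0/(K\kappa)$ mistakes.*

*(v) The list has coverage $c_0/3$ and $b_0$ mistakes. Greedy makes at least $b_0/(K\kappa)$ mistakes for every $\ell\in[k^{-1-\tau}/\log k,\,1/3]$ and every target in $(0,1/3]$.*

If $K\kappa\ge1$, the factor $1/\kappa$ is already an absolute constant. The labeled leaves of a tree are disjoint rules, so (iv) applies to trees.

The next theorem treats two special regimes.

**Theorem 4** *(a) Fix $d\ge2$ and $A\ge0$. For large $k$, some training set has a one-sided list of at most $k$ boxes with coverage at least $1/5$ and no mistakes, while every partial tree with at most $k\log^Ak$ leaves and at most $1/4$ mistakes has coverage $O((\log\log k/\log k)^{d-1})$. For $A>d$, this order is optimal.*

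*(b) Let $d=2$ and fix $\rho\in(0,1]$. In the worst case, $\Theta(k^{1+1/\lfloor1/\rho\rfloor})$ leaves are necessary and sufficient for a mistake-free tree to keep a $\rho$ fraction of the coverage of a mistake-free one-sided list of $k$ boxes.*

Thus, in the plane, keeping 50% of the coverage costs $\Theta(k^{3/2})$ leaves, and keeping 51% costs $\Theta(k^2)$.

### 4.1. Proof ideas

For the upper bound, fix an example and a box that contains it. Keeping this box live requires some depth $a_i$ in coordinate $i$. The weights force $\sum_i a_i\le(1+o(1))\log k$. A random division of the available depth $(1+\tau)\log k$ meets all these demands with probability about $\kappa$ or more, even though each demand depends on the earlier cuts.

For the lower bound, we overlay $m$ families of boxes, each of density $p$ and each with its own aspect ratios. Membership in a family is a checksum of certain digits of the input. We simulate a tree by reading digits. On most inputs, a small tree reads enough digits to evaluate at most $r$ checksums. It cannot favor the checksums that will succeed, so it certifies a mass of about $rp$ at most, out of about $mp$.

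It remains to choose the aspect ratios so that $r/m=O(\kappa)$ with an absolute constant. We draw their logarithms from a sparse exponential distribution and apply a change of measure. Appendices A and B give the full proofs.

### 4.2. Lists with two labels

Cutting at every endpoint turns any list of $k$ boxes into a tree with at most $(2k+1)^d$ leaves that agrees with it on the training set. With two labels, giving up a constant fraction of the coverage saves almost nothing.

**Theorem 5** *Fix $d\ge2$. For large $k$ there are a number $w=O((\log k/k)^d)$ and a training set with the following properties.*

*(a) Some list of at most $k$ boxes has coverage 1 and no mistakes.*

*(b) Every set of pairwise disjoint rules with coverage $\gamma>0$ and fewer than $1/(42d)$ mistakes has more than $\gamma/(2w)$ rules.*

*On a second training set, the same list has coverage $1/3$ and no mistakes, while Greedy makes $1/(50d)$ mistakes for every $\ell\in[2w,1/3]$ and every target in $(0,1/3]$.*

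## 5. Conclusion

The constant factors of Frost et al. depend on enlarging the rule family. If rules must remain boxes and the benchmark is one-sided, then increasing the size by a factor $k^\tau$ reduces the loss to $\Theta((1+1/\tau)^{d-1})$, and no further. This holds for trees and for the greedy algorithm.

Some questions remain. Our constant $K$ is large, and we do not know the exact limiting coverage for $d\ge3$. For trees with $O(k)$ leaves, we have not shown that the $\log\log k$ factors in Theorem 4(a) are necessary. Our bounds are also asymptotic in $k$ for fixed $d$, and the case of few rules over many features needs a separate analysis.

## Appendix A. Proof of main theorem: upper bounds

**Lemma 6** *Let $D=\lceil\log(k(4N)^d)\rceil$ and suppose $D\le N$. Each example covered by the list is covered by the tree of Algorithm 1 with probability at least $(1-D/N)^{d-1}$.*

**Proof**

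*Bounding the weights.* Consider a region at stage $i$ whose live boxes have weights $w(B)$ with sum $W$. Let $\xi$ be a real number that is not an endpoint. For a live box with $\xi\in B^i$, let $a(B,\xi)$ be the first level at which the interval containing $\xi$ lies in $B^i$. This level is positive because $B^i$ is bounded. It is finite because eventually no interval contains an endpoint.

If $a(B,\xi)=a$, then the level-$(a-1)$ interval around $\xi$ contains an endpoint of $B^i$. That interval holds weight at most $2^{-(a-1)}\cdot2W$. Hence, for each $a\ge 1$,
$$\sum_{B:\ a(B,\xi)=a}2^a\,w(B)\le4W.\tag{1}$$
Summing over $1\le a\le z_i\le N$ shows that every piece has live weight at most $4NW$. After stage $i$, each region therefore has live weight at most $k(4N)^i$.

*Counting good vectors.* Fix an example $x$ in a box $B$. The region containing $x$ before stage $i$, with its live boxes and their weights, depends only on $z_1,\dots,z_{i-1}$. If $B$ is live there, put $a_i=a(B,x_i)$. Then $B$ stays live exactly when $z_i\ge a_i$.

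Given $y\in\mathbb N^d$ with $|y|=N-D$, define successively $z_i=a_i+y_i$ for $i<d$. By induction, $B$ is live before stage $i$ with weight $2^{a_1+\dots+a_{i-1}}$, and (1) gives
$$2^{a_1+\dots+a_i}\le4k(4N)^{i-1}\le2^D\qquad(i\le d).$$
In particular $z_1+\dots+z_i\le N$ for $i<d$, so the weight bound applies at the next stage.

Finally, put $z_d=N-\sum_{i<d}z_i$. Then $z_d\ge D-\sum_{i<d}a_i\ge a_d$, so this $z$ covers $x$.

The map $y\mapsto z$ is injective, because $z$ determines $a_1,y_1,a_2,y_2,\dots$ in turn. The probability of covering $x$ is therefore at least
$$\binom{N-D+d-1}{d-1}\Big/\binom{N+d-1}{d-1}=\prod_{j=1}^{d-1}\Big(1-\frac D{N+j}\Big)\ge\Big(1-\frac DN\Big)^{d-1}.\qquad\blacksquare$$

**Proof of Theorem 3(i) and (ii)** Take $N=\lfloor(1+\tau)\log k\rfloor$ and $\kappa_k=(1-D/N)^{d-1}$. Since $D/N\to1/(1+\tau)$, we have $\kappa_k\to\kappa$.

By averaging, some tree has coverage at least $\kappa_kc$. Its errors are errors of the list, so their mass is at most $bc$. This proves (i).

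For (ii), we apply the averaging argument of Frost et al. to a new tree at each iteration. Before the target is reached, the uncovered examples inside the benchmark have mass at least $\beta c$. By Lemma 6, some tree covers mass at least $\beta\kappa_kc$ of them.

The leaves with uncovered mass below $\ell$ account for at most $\alpha\kappa_kc$. The other labeled leaves are admissible rules. They are disjoint, they hold uncovered mass at least $(\beta-\alpha)\kappa_kc$, and they hold error mass at most $bc$. One of them thus has error rate at most $b/((\beta-\alpha)\kappa_k)$ on its uncovered examples.

Greedy therefore always has a rule to choose, and every chosen rule obeys this bound. So does the resulting list. Each iteration covers new mass at least $\ell$, so there are at most $\lceil c/\ell\rceil$ iterations. ∎

## Appendix B. Proof of main theorem: lower bounds

### B.1. The construction

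Write $x_{i,1},x_{i,2},\dots$ for the base-$q$ digits of $x_i\in[0,1)$. For a *shape* $z\in\mathbb N^d$, a *$z$-cell* is a box obtained by fixing the first $z_i$ digits of each $x_i$.

Fix an integer $P\ge2$, put $p=1/P$, and choose nonzero shapes $a^1,\dots,a^m$. Define
$$F_j=\Big\{x\in[0,1)^d:\ \sum_{i:\,a^j_i>0}\varphi_j\big(x_{i,a^j_i}\big)\equiv0\pmod P\Big\},\qquad F=\bigcup_jF_j.$$
We use two versions.

- **Version I.** Here $q=P^m$, and $\varphi_j$ extracts the $j$th base-$P$ digit of its argument.
- **Version II.** Here $q=P$, each $\varphi_j$ is the identity, and the shapes are distinct.

The set $F_j$ is a union of $pq^{|a^j|}$ cells of shape $a^j$. The benchmark list consists of all these cells, for all $j$, with label 1.

If $z$ dominates $a^j$, then each $z$-cell lies inside or outside $F_j$. Otherwise a digit in the checksum is free, so
$$F_j\text{ has density exactly }p\text{ in every }z\text{-cell with }z\not\ge a^j.\tag{2}$$

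In Version I, the events $F_j$ are mutually independent within every cell. In Version II they are pairwise independent in the cube, because one of any two checksums uses a digit that the other does not. In both versions, the benchmark has coverage
$$c\ge mp\,(1-mp/2).\tag{3}$$

The input $x$ is uniform. Let $Y(x)$ be the number of sets $F_j$ that contain $x$. We use two labelings.

- The *clean* label is 1 if $Y\ge1$, and a fair coin otherwise.
- The *noisy* label, with parameter $u\ge2$, is 1 if $1\le Y<u$, and a fair coin otherwise.

To obtain a finite training set, fix a shape that dominates all the $a^j$. Take two copies of the lower corner of each of its cells, and represent a fair coin by one copy of each label. After its thresholds are rounded to this grid, any box or tree has the same coverage and mistakes under the uniform distribution as on the training set. We may therefore argue with volumes.

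From now on, $Z$ and $r$ are integers such that **every shape $z$ with $|z|\le Z$ dominates $a^j$ for at most $r$ indices $j$**. For $\delta\in(0,1)$, put
$$v=(2dq/\delta)^d\,q^{-Z}.$$

**Claim 7** *For every box $Q\subseteq[0,1)^d$ of volume at least $v$, there is a shape $z$ with $|z|\le Z$ such that the $z$-cells inside $Q$ have total volume at least $(1-\delta)\operatorname{vol}(Q)$.*

**Proof** Let $L_i$ be the side lengths, and let $z_i$ be least with $q^{-z_i}\le\delta L_i/(2d)$. Then $q^{|z|}\le(2dq/\delta)^d/\operatorname{vol}(Q)\le q^Z$. Rounding a side inward to the grid removes at most a $\delta/d$ fraction of it. ∎

**Lemma 8** *Under clean labels, a partial tree with at most $s$ leaves, coverage $\gamma$ and at most $\eta$ mistakes satisfies*
$$(1-2\eta-mp)\,\gamma\le rp+\delta+sv.$$

**Proof**

*Simulating the tree.* Evaluate the tree on $x$ by reading digits, and keep track of the cell fixed by the digits read so far. At a node that tests coordinate $i$, move to a child if this cell lies on one side of the test. Otherwise, read the next digit of $x_i$. Give up if more than $Z$ digits would be needed. The final cells, including those where we give up, partition the cube. Their shapes satisfy $|z|\le Z$.

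Suppose $x$ lies in a $z$-cell that is contained in its leaf, with $|z|\le Z$. Then $z_i$ digits of $x_i$ settle every test of coordinate $i$ on its path, so the simulation finishes. By Claim 7, we give up on volume at most $\delta+sv$.

*Counting the checksums that succeed.* Let $R_j$ be the union of the final cells whose shape dominates $a^j$. Then $\sum_j\operatorname{vol}(R_j)\le r$. By (2), $\operatorname{vol}(F_j\setminus R_j)=p(1-\operatorname{vol}(R_j))$. Since $\operatorname{vol}(F_j)=p$, it follows that
$$\operatorname{vol}(F_j\cap R_j)=p\operatorname{vol}(R_j).$$

Let $G$ be the union of the final cells on which the simulation reaches a labeled leaf. Using (2) again,
$$\operatorname{vol}(G\cap F_j)\le p\operatorname{vol}(R_j)+p\gamma.$$
Summing over $j$, the tree covers volume at most $rp+mp\gamma+\delta+sv$ inside $F$. Outside $F$, half of its predictions are wrong, so it covers at most $2\eta\gamma$ there. Adding the two bounds proves the lemma. ∎

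### B.2. Choosing the shapes

We use the following consequence of theorems of Rogozin (1987) and Ball (1986). See Rudelson and Vershynin (2015, Theorem 1.2).

**Fact 9** *A sum of $h$ independent real random variables, each with density at most $M$, has density at most $M\sqrt{2/h}$.*

**Lemma 10** *Let $K_0=5000$. For all $d\ge2$ and $\tau>0$, there are integers $m\ge r\ge1$ with $r/m\le K_0\kappa_d(\tau)$, and nonzero vectors $\bar a^1,\dots,\bar a^m\in\mathbb R_{\ge0}^d$ with $|\bar a^j|\le1$, such that every $\zeta\in\mathbb R_{\ge0}^d$ with $|\zeta|\le1+\tau$ dominates $\bar a^j$ for at most $r$ indices $j$.*

**Proof** Put $\lambda=1/\tau$, $\pi=\lambda/(1+\lambda)$ and $\sigma=\pi d$. Then $\kappa=(1+\lambda)^{-(d-1)}=(1-\pi)^{d-1}$. If $\sigma<1$, then $\kappa\ge1/e$ and one vector suffices. Assume $\sigma\ge1$.

*A random shape.* Let $\nu$ be the law of a vector $a$ with independent coordinates, each equal to 0 with probability $1-\pi$ and exponential with mean 1 otherwise. This mixture arises in the self-decomposition of the exponential law (Gaver and Lewis, 1980).

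Let $H(a)=\#\{i:a_i\ge1\}$, a binomial variable with mean $\sigma/e$. The Paley–Zygmund inequality gives
$$\nu\big(H>\sigma/(2e)\big)\ge\frac1{4(1+e)}>\frac1{15}.$$
The sum $|a|$ has mean $\sigma$ and variance at most $2\sigma$. By Chebyshev's inequality, it deviates from $\sigma$ by more than $8\sqrt\sigma$ with probability at most $1/32$. Note that $1/15-1/32>1/30$.

Cover the remaining range of $|a|$ by at most $17(1+\lambda)\sqrt\sigma$ intervals of length $1/(1+\lambda)$. For some $T$, the event
$$E=\Big\{H(a)>\frac\sigma{2e},\quad T-\frac1{1+\lambda}\le|a|\le T\Big\}$$
then satisfies
$$\nu(E)\ge\frac1{510\,(1+\lambda)\sqrt\sigma}.\tag{4}$$
On $E$ we have $H\ge1$, so $a\ne0$ and $T\ge1$.

*A change of measure.* Fix $z\in\mathbb R^d_{\ge0}$ with $|z|\le(1+\tau)T$. Let $\nu_z$ be the law of the vector with coordinates $\max(z_i-X_i,0)$, where the $X_i$ are independent exponentials of rate $\lambda$. Comparing the atoms at 0 and the densities, coordinate by coordinate, gives
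$$\frac{d\nu_z}{d\nu}(a)=(1+\lambda)^d\exp\big((1+\lambda)|a|-\lambda|z|\big)\qquad\text{for }a\le z.$$
Since $\lambda|z|\le(1+\lambda)T$, the exponent is at least $-1$ on $E$. Hence
$$\nu(E\cap\{a\le z\})\le e\,(1+\lambda)^{-d}\,\nu_z(E).\tag{5}$$

*Anticoncentration.* Under $\nu_z$, condition on the set $S=\{i:z_i\ge1,\ a_i>0\}$. The event $E$ requires $\#S>\sigma/(2e)$. The coordinates remain independent, and each one in $S$ has density at most $\lambda/(1-e^{-\lambda})\le1+\lambda$.

By Fact 9, the conditional probability that $|a|$ lies in a given interval of length $1/(1+\lambda)$ is at most $\sqrt{2/\#S}$. Thus $\nu_z(E)\le2\sqrt{e/\sigma}$. Together with (4) and (5), this gives
$$\nu(a\le z\mid E)\le1020\,e^{3/2}\kappa<4600\,\kappa.$$

*A finite list.* Draw $m$ independent copies of $a/T$ conditioned on $E$. By the multivariate Glivenko–Cantelli theorem, for large $m$ some outcome has an empirical distribution function within $\kappa$ of the true one everywhere. These vectors satisfy the lemma. ∎

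### B.3. Completing the proof

**Claim 11** *Let $\theta\in(0,1/6)$ be rational. Suppose that, on some training set, every rule of coverage at least $\ell_0$ has more than $\theta$ mistakes. Then this set can be made one third of a larger training set on which Greedy makes exactly $\theta$ mistakes, for every $\ell\in[\ell_0,1/3]$ and every target in $(0,1/3]$.*

**Proof** Suppose the examples lie in $[-R,R]^d$. Replicating examples as needed, add mass $1/3$ at $(R+1,\dots,R+1)$ with fair labels. Add mass $1/3$ at $(R+2,\dots,R+2)$, of which a $\theta$ fraction has label 0.

A rule containing the first new point has at least $1/6$ mistakes. Any other box meets at most one of the two remaining parts. The best admissible rule therefore covers only the second new point, with label 1. Greedy selects it and stops. ∎

**Proof of Theorem 3(iii)–(v)** Put $K=30K_0$. Choose $\tau'>\tau$ with $\kappa_d(\tau')\le2\kappa$, and apply Lemma 10 to $\tau'$. Then
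$$r/m\le2K_0\kappa<1/15.$$

Use Version I, with constants $P$ and $\delta$ to be chosen below. Let $n$ be the largest integer with $mq^{n+d}\le k$. Set $a^j=\lceil n\bar a^j\rceil$, rounding each coordinate, and $Z=\lfloor(1+\tau')n\rfloor$.

The benchmark has at most $k$ boxes. Since $z\ge a^j$ implies $z/n\ge\bar a^j$, the pair $(Z,r)$ has the required property. Also $q^n=\Theta(k)$, so
$$v=O(k^{-1-\tau'}).\tag{6}$$

*Coverage.* Use clean labels, $P=4m$ and $\delta=p$. By (3), $c\ge7/32>1/5$. For $s\le k^{1+\tau}$ and large $k$, (6) gives $sv\le p$. Lemma 8 with $\eta=1/4$ yields
$$\gamma\le4(r+2)p\le3r/m\le15(r/m)\,c\le K\kappa c.$$
This proves (iii).

*Mistakes in one cell.* Use noisy labels with $u=\lceil m/(2r)\rceil\ge2$. The variable $Y$ is binomial with parameters $m$ and $p$. So the benchmark's coverage $c_0$ and mistakes $b_0$ do not depend on $k$. As $P\to\infty$,
$$b_0=\frac{\Pr(Y\ge u)}{2\Pr(Y\ge1)}\sim\frac1{2u}\binom{m-1}{u-1}p^{u-1}.$$

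Consider a $z$-cell with $|z|\le Z$. Either prediction errs on it at a rate of at least half the density of the coin-labeled region. At least $m-r$ indices $j$ have $z\not\ge a^j$, and their sets $F_j$ are independent events of probability $p$ within the cell.

If some $F_j$ contains the cell, the coin-labeled region has density at least
$$\Pr\big(\mathrm{Bin}(m-r,p)\ge u-1\big)\sim\binom{m-r}{u-1}p^{u-1}.$$
Otherwise $\{Y=0\}$ has density at least $1-mp$, which is larger when $P$ is large. The error rate on the cell, divided by $b_0$, is therefore at least $1-o(1)$ times
$$u\,\frac{\binom{m-r}{u-1}}{\binom{m-1}{u-1}}\ \ge\ u\Big(1-\frac{(u-1)(r-1)}{m-1}\Big)\ \ge\ \frac u2\ \ge\ \frac m{4r}.$$
The first inequality is a union bound: the ratio of binomial coefficients is the probability that a random $(u-1)$-subset of $m-1$ elements avoids $r-1$ given elements. The $o(1)$ term is uniform over cells and over $k$.

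Fix $P$ so large that every such cell has error rate at least $\theta_0:=mb_0/(5r)$, and that $\theta_0<1/6$.

*Mistakes of rules.* Take $\delta=1/10$. By Claim 7, every rule of coverage $\gamma$ has error mass at least $\theta_0(0.9\gamma-v)$. Thus $s$ disjoint rules with total coverage $\gamma$ have at least $\theta_0(0.9-sv/\gamma)$ mistakes.

If $s/\gamma\le k^{1+\tau}\log k$ and $k$ is large, then by (6) this exceeds
$$0.8\,\theta_0\ge\frac{0.08\,b_0}{K_0\kappa}\ge\frac{b_0}{K\kappa}.$$
This proves (iv). The case $s=1$, together with Claim 11 for the rational number $\theta=0.8\theta_0$, proves (v). ∎

## Appendix C. Proof of Theorem 4

**Part (a).** Use Version II with clean labels and all $m=\binom{n+d-1}{d-1}$ shapes of sum $n$. Put $q=P=4m$ and $\delta=p$. Regarding $q$ as a function of $n$, take the largest $n$ with $q^n\le k$. The benchmark has at most $k$ boxes, and its coverage exceeds $1/5$ by (3).

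We have $n=\Theta(\log k/\log\log k)$, so $q^2\ge\log k$ for large $k$. Increasing $n$ by one multiplies $q$ by $1+(d-1)/(n+1)$. The maximality of $n$ therefore gives $k\le e^{d-1}q^{n+1}$.

Put $t=\lceil2A\rceil+2d+3$ and $Z=n+t$. For $s\le k\log^Ak$ and large $k$,
$$sv\le e^{d-1}(2d)^dq^{-2}\le p.$$
If $|z|\le Z$ and $z\ge a^j$, then $z-a^j$ is a nonnegative integer vector with sum $|z|-n\le t$. We may therefore take $r=\binom{t+d-1}{d-1}=O(1)$. Lemma 8 gives
$$\gamma\le4(r+2)p=O(n^{-(d-1)}).$$

For optimality, apply Lemma 6 with $N=\lfloor\log(k\log^Ak)\rfloor$. Then $N-D=(A-d)\log\log k-O(1)$. If $A>d$, every mistake-free one-sided list thus yields a mistake-free tree that keeps an $\Omega((\log\log k/\log k)^{d-1})$ fraction of its coverage. ∎

**Part (b).** Let $h=\lfloor1/\rho\rfloor$, so that $1/(h+1)<\rho\le1/h$.

*Lower bound.* Use Version II with clean labels and the $m=h+1$ shapes $(jg,(h-j)g)$, for $0\le j\le h$. Fix $P>m$ so large that
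$$\frac{1+2p}{m(1-mp)^2}<\rho.$$
Let $g$ be the largest integer with $mq^{hg}\le k$.

A shape that dominates two of these shapes has sum at least $(h+1)g$. So we may take $r=1$ and $Z=(h+1)g-1$. With $\delta=p^2$, we have $v=\Theta(k^{-1-1/h})$. If $sv\le p^2$, then Lemma 8 with $\eta=0$, together with (3), gives $\gamma<\rho c$. Hence $\Omega(k^{1+1/h})$ leaves are necessary.

*Upper bound.* We use the multilevel decomposition of Bentley and Maurer (1980). Normalize the boxes as in Section 3. Their first-coordinate endpoints cut the plane into $2k+1$ strips. Put $g=\lceil(2k+1)^{1/h}\rceil$. For $0\le j\le h$, group the strips into consecutive *level-$j$ columns* of $g^{h-j}$ strips, where the last column may be shorter.

Assign a box to a column if it spans that column horizontally but does not span its parent. A box meets at most two columns of each level without spanning them. It is therefore assigned to at most $2g$ columns of each level.

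For $1\le j\le h$, let the tree $T_j$ cut the plane into level-$j$ columns, and then cut each column at the second-coordinate endpoints of its assigned boxes. Label the pieces that lie in an assigned box. This tree has at most $2k+1+4gk=O(k^{1+1/h})$ leaves and no mistakes.

Every example covered by the list is covered by some $T_j$. One of these trees therefore keeps at least a $1/h$ fraction of the coverage. ∎

## Appendix D. Proof of Theorem 5

*The training set.* For an integer $M$, put $L=\lceil d\log(dM)\rceil$. Take the largest $M$ with $dM(L+1)\le k$, so that $M=\Theta(k/\log k)$. Put $w=(2/M)^d$ and $\mu=1-1/d$.

Draw *blocks* $j_1,\dots,j_d$ independently and uniformly from $\{0,\dots,M-1\}$. Independently, draw *levels* $t\in\{0,\dots,L\}^d$ with probability proportional to
$$2^{\min t}\,\mu^{\sum_i(t_i-\min t)}.$$
Set $x_i=(L+1)j_i+t_i$, and let the label be the parity of $\min t$. All probabilities are rational, so a finite training set realizes this distribution.

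For each coordinate $i$, block $j$ and level $l$, take the rule "if $x_i=(L+1)j+l$, return the parity of $l$". Ordered by increasing $l$, these $dM(L+1)$ rules label every example correctly. This proves (a).

*Every coordinate matters.* The vectors with $\min t=0$ have total weight at most $(1-\mu)^{-d}=d^d$, whereas $(L,\dots,L)$ has weight $2^L$. Hence $\Pr(\min t=0)\le M^{-d}$.

Now condition on all levels except $t_i$, and suppose that their minimum is $l\ge1$. Relative to $t_i=l$, the value $l+h$ has weight $\mu^h$ and the value $l-h$ has weight $(\mu^{d-1}/2)^h$. Since $1/(2e)\le\mu^{d-1}/2\le1/4$, the total weight is at most $d+1/3$.

Each of the values $l$ and $l-1$ therefore has probability at least $1/(2e(d+1/3))\ge1/(7d)$. These two values give opposite labels.

*Every large rule errs.* We claim that a rule with box $Q$ has error mass at least
$$\frac{\Pr(Q)-w}{21d}.\tag{7}$$
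If no side of $Q$ contains a whole block, then each side meets at most two blocks. In that case $\Pr(Q)\le w$ and (7) is trivial.

Otherwise some side $i$ contains a whole block. Let $Q'$ be the part of $Q$ in which $x_i$ lies in a wholly contained block. There are at most two partial blocks, and each contributes no more mass than a whole one. So $\Pr(Q')\ge\Pr(Q)/3$.

Membership in $Q'$ does not depend on $t_i$. The error mass is therefore at least $(\Pr(Q')-M^{-d})/(7d)$. Since $3M^{-d}\le w$, this gives (7).

Summing (7) over disjoint rules proves (b). It also shows that every rule of coverage at least $2w$ has at least $1/(42d)$ mistakes. Claim 11 with $\theta=1/(50d)$ gives the statement about Greedy. ∎
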